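\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cV}{\mathcal V}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\nb}{n_{\mathrm b}}
\newcommand{\nq}{n_{\mathrm q}}
\newcommand{\br}{\Phi^{\mathrm{br}}}
\newcommand{\trk}{\Phi^{\mathrm{tr}}}
\newcommand{\bA}{\mathbf A}
\newcommand{\bB}{\mathbf B}
\newcommand{\bG}{\mathbf G}
\newcommand{\bP}{\mathbf P}
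\newcommand{\bU}{\mathbf U}
\newcommand{\bV}{\mathbf V}
\newcommand{\Id}{\mathbf{Id}}
\DeclareMathOperator{\Rz}{R}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\dep}{depth}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\med}{median}

\title{Exponential Convergence of Deep Operator Networks\\ for Elliptic Equations with Arbitrary Source Terms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that deep ReLU operator networks (ONets) emulate the coefficient-to-solution map of periodic elliptic equations with analytic coefficients at an exponential rate, with no smoothness assumption on the source term $f$. Let $d$ be the space dimension, $\eps$ the accuracy, and $L=2+|\log\eps|$. We construct one branch and one trunk network, of size $O(L^{2d+1}\log L)$, which approximate the Green's function so well that the $H^1$ error of the solution is at most $\eps\|f\|_{L^2}$, for all admissible coefficients and all $f$ at once. Marcati and Schwab obtained size $O(L^{3d+2}\log^2L)$ for one fixed analytic $f$.

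Our ONet has $O(L^{2d})$ branch--trunk products, and we prove that this order is optimal. For a single source in $H^{-1}$ and $d\ge2$, the dimension of the space needed to approximate the solutions has the exact worst-case order $L^{2d}/(\log L)^d$. The construction extends to anisotropic diffusion-reaction equations and to linear elastostatics.
\end{abstract}

\noindent\textbf{Key words.} Operator networks, exponential convergence, elliptic PDEs, Green's function, Kolmogorov widths

\noindent\textbf{AMS subject classifications.} 35J15, 41A46, 65N35, 68T07

\section{Introduction}

An operator network (ONet) with the branch and trunk architecture of \cite{CC,Lu} represents the solution of a partial differential equation as a linear combination of fixed functions. The trunk network provides the functions, and the branch network computes their weights from point values of the input. We study such networks for the equation $-\nabla\cdot(a\nabla u)=f$ on the $d$-dimensional torus, with the coefficient $a$ as input. Exponential convergence is known when both $a$ and $f$ are analytic, and it is derived from the analyticity of $u$. We prove that analyticity of $a$ alone is enough, and that the networks can be chosen independently of $f$. Throughout, $\eps\in(0,1)$ is the accuracy and
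\[
L=2+|\log\eps|.
\]

\subsection{Existing Results}

Marcati and Schwab \cite[Theorem 5.7]{MS} fix an analytic source $f$ and a set of uniformly elliptic, uniformly analytic coefficients. They construct a ReLU ONet with worst-case $H^1$ error $\eps$, $O(L^d)$ sampling points, and $O(L^d)$ trunk functions. Its depth is $O(L\log L)$ and its size is $O(L^{3d+2}\log^2L)$. They note that $f$ may also vary, provided that it remains analytic \cite[Remark 5.9]{MS}. In \cite{MS2} they obtain exponential rates in polygons and polyhedra, again for analytic data, from weighted analytic regularity of the solutions.

When the solutions are not smooth, one can still use the holomorphy of the map $a\mapsto u$. Holomorphic maps preserve algebraic decay of Kolmogorov widths, up to a loss in the exponent \cite{CD}, and holomorphy gives algebraic expression rates for operator networks \cite{HSZ,MS2}; see \cite{SWZ} for a recent survey. For analytic coefficients these results give every algebraic rate, but no bound that is polynomial in $L$. The same is true of the analysis of Fourier neural operators in \cite{KLM}, which moreover assumes smooth sources.

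For one fixed coefficient, the Green's function has hierarchical low-rank approximations \cite{BH,BT}, whose factors depend on that coefficient. Closer to our method are the expansions of pseudodifferential symbols into products of Fourier modes and fixed functions of the frequency, due to Bao and Symes \cite{BS} and Demanet and Ying \cite{DY}. The latter prove superalgebraic convergence for smooth classical symbols. Networks that map a coefficient to a Green's function were proposed in \cite{MPA}. We know of no exponential expression rate for them, and of no earlier determination of the number of terms they need.

\subsection{Contributions}

We keep the coefficient class, the error norm, and the notion of ReLU network of \cite{MS}, and remove the hypothesis on $f$.

Our main result is Theorem~\ref{th:main}. It gives an ONet of depth $O(L\log L)$ and size $O(L^{2d+1}\log L)$, with $O(L^d)$ sampling points and $O(L^{2d})$ terms, whose error is at most $\eps\|f\|_{L^2}$ for every $f$. The trunk is a function of two space variables and is integrated against $f$. Thus a single network, smaller than the one built in \cite{MS} for one analytic source, serves all sources. If the trunk is replaced by explicit operators that do not depend on $a$, the error is at most $\eps\|f\|_{H^{-1}}$. For a fixed source that is piecewise analytic, and possibly discontinuous, we also obtain polylogarithmic size in exactly the architecture of \cite{MS} (Corollary~\ref{cor:fixed}).

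The number of terms rises from $L^d$ to $L^{2d}$, and Theorem~\ref{th:lower} shows that it must. If all sources are treated at once, the optimal order is $L^{2d}$. For the worst single source it is $L^{2d}/(\log L)^d$ when $d\ge2$, and that source can be taken in $C^\infty$. In particular, our size bound is within a factor $L\log L$ of the best possible. We do not close this last gap.

The upper bound rests on the following observation. The response to a plane wave of frequency $k$ is concentrated on frequencies within distance $O(L)$ of $k$. For large $|k|$, the Galerkin matrix on these frequencies is a well-conditioned quadratic polynomial in $k/|k|^2$. Hence all responses can be interpolated from $O(L^d)$ of them. The form of the resulting expansion is that of \cite{BS,DY}. Other borrowed tools are credited where they are used.

\subsection{Structure of this paper}

Section~\ref{sec:problem} states the problem. Section~\ref{sec:nets} defines the networks and provides a network that solves linear systems. In Section~\ref{sec:pol} we separate the dependence of the solution on $a$ from its dependence on $f$. Section~\ref{sec:NN} contains the construction of the ONet, the main theorem, and the optimality statement. Further equations are treated in Section~\ref{sec:gen}, and Section~\ref{sec:conc} concludes. A kernel estimate and the lower bounds are proved in the appendices.

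\subsection{Notation}

Let $\Omega=(\R/2\pi\Z)^d$ and $Q=(0,2\pi)^d$, with the measure normalized to have mass one. A dilation gives the unit period used in \cite{MS}. We write $e_k(x)=e^{ik\cdot x}$, $D=-i\nabla$, $\Z^d_*=\Z^d\setminus\{0\}$, and $\omega(k)=k/|k|$. The Fourier coefficients of $v$ are $\hat v(k)$, and $\psi(D)$ is the Fourier multiplier with symbol $\psi$. For $s\in\R$ and $\rho\ge0$ we set
\[
\|v\|_{X^s}^2=\sum_{k\ne0}|k|^{2s}|\hat v(k)|^2,\qquad |v|_\rho=\sum_ke^{\rho|k|}|\hat v(k)|.
\]
The space $X^s$ consists of the elements of $H^s(\Omega)$ with mean zero. The norm $|\cdot|_\rho$ is submultiplicative. Data and solutions are real, and linear maps are complexified when convenient. The Euclidean and spectral norms are written $\|\cdot\|_2$.

The constants $C,c>0$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the constants that describe the coefficient set. We use without comment that a polynomial of degree $p\ge1$ which is bounded by one on a fixed cube has coefficients bounded by $C^p$.

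\section{Problem formulation}\label{sec:problem}

As in \cite{MS}, let $\cD$ be a set of periodic functions such that, for some $a_{\min},a_{\max},A>0$,
\[
a_{\min}\le a\le a_{\max},\qquad \|a\|_{W^{j,\infty}(Q)}\le A^{j+1}j!\qquad(a\in\cD,\ j\in\N_0).
\]
Then $|\hat a(k)|\le A^{j+1}j!\,|k|_\infty^{-j}$ for all $j$. Optimizing in $j$, we find $\rho>0$ and $M\ge2$ such that
\begin{equation}\label{eq:class}
M^{-1}\le a\le M,\qquad |a|_\rho\le M\qquad(a\in\cD).
\end{equation}
For $a\in\cD$ and $f\in X^{-1}$, the Lax--Milgram lemma gives a unique $u\in X^1$ with
\begin{equation}\label{eq:pde}
-\nabla\cdot(a\nabla u)=f\quad\text{in }\Omega .
\end{equation}
We write $u=S(a)f$. Our target is the operator-valued map $a\mapsto S(a)$. Each $S(a)$ maps $X^{-1}$ onto $X^1$, so no regularity of $u$ beyond $H^1$ is available.

\section{Neural operator networks}\label{sec:nets}

\subsection{Feed forward neural networks}

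We use the definition of \cite{PV}, as does \cite{MS}. A neural network (NN) $\Phi$ is a finite sequence of affine maps $T_1,\dots,T_m$. Its realization is
\[
\Rz(\Phi)=T_m\circ\relu\circ T_{m-1}\circ\dots\circ\relu\circ T_1,
\]
where $\relu(s)=\max\{s,0\}$ acts componentwise. We set $\dep(\Phi)=m$, and $\size(\Phi)$ is the number of nonzero matrix and bias entries.

\subsection{Operator networks}

Given points $x_1,\dots,x_{\nq}\in\overline Q$, the encoder is $\cE a=(a(x_1),\dots,a(x_{\nq}))$. A branch network $\br$ and a trunk network $\trk$, each with $\nb$ outputs, define the ONet
\begin{equation}\label{eq:standard}
a\mapsto \Rz(\br)(\cE a)\cdot\Rz(\trk)(\,\cdot\,).
\end{equation}
In \cite{MS} the trunk is defined on $Q$, and \eqref{eq:standard} approximates $S(a)f$ for a fixed $f$. If the trunk is defined on $Q\times Q$, then \eqref{eq:standard} is an approximate Green's function, and the approximate solution is
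\begin{equation}\label{eq:kernel}
u^{a,f}_{\mathrm{NN}}(x)=\Rz(\br)(\cE a)\cdot\int_Q\Rz(\trk)(x,y)f(y)\,dy .
\end{equation}
In both cases the output is a linear combination of $\nb$ functions that do not depend on $a$.

\subsection{Operations on neural networks}

\subsubsection{Concatenation and multiplication}\label{sec:mult}

The identity $s=\relu(s)-\relu(-s)$ carries a number through a layer at constant cost. Inserting it at the interfaces, we can compose any number of NNs so that the depths add and the size is at most four times the sum of the sizes; compare \cite{PV}. The minimum, maximum, and median of three numbers are realized by NNs of constant size.

For $B\ge1$ and $\delta\in(0,1)$ there is an NN of depth and size $O(1+\log(B/\delta))$ that approximates $(s,t)\mapsto st$ within $\delta$ in $W^{1,\infty}((-B,B)^2)$; see \cite{Ya} and \cite[Proposition 3.1]{SZ}.

\subsubsection{Emulation of fixed point iterations}

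Unrolling a Richardson iteration, as in \cite{KLM,MS2,DMU}, takes $O(L)$ steps. With the multiplication network above, every product in every step costs $O(L)$ weights. We lower this cost to $O(\log L)$ by updating the products instead of recomputing them, as in on-line arithmetic \cite{TE}. This uses bit extraction \cite{BMM}. The discontinuities of rounding are handled by medians of three shifted copies, a device taken from \cite{LSYZ}.

\begin{lemma}\label{lem:floor}
For $p\in\N$ there is an NN of depth and size $O(p)$ that maps $(s,\lambda)\in[-2^p,2^p)\times[0,1]$ to $(\lfloor s\rfloor,\lambda\lfloor s\rfloor)$ whenever $s-\lfloor s\rfloor\le3/4$.
\end{lemma}

\begin{proof}
Add $2^p$ to $s$. For $i=p,\dots,0$, set $\beta_i=\min\{1,\relu(4(s-2^i)+1)\}$ and replace $s$ by $s-2^i\beta_i$. By induction, the fractional part of $s$ does not change, $s$ never lies in $(2^i-1/4,2^i)$, and the $\beta_i$ are the binary digits of the integer part. Also $\lambda\beta_i=\relu(\lambda+\beta_i-1)$. Accumulate $\sum2^i\beta_i$ and $\sum2^i\lambda\beta_i$, and subtract $2^p$ and $2^p\lambda$.
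\end{proof}

\begin{lemma}\label{lem:solve}
Let $\theta\in[1/2,1)$, $n\ge2$, and $m\le n$. Let $\bU\in\R^{m\times n}$, $\bV\in\R^{n\times m}$, and $\mathbf b\in\R^m$ have norms at most $C_0$. Suppose that $\bU$ and $\bV$ are products of at most $C_0\log n$ matrices, each with at most $C_0n$ rows, columns, and nonzero entries. For every $T\in\N$ there is an NN $\Phi$ with
\[
\dep(\Phi)\le CT\log(nT),\qquad \size(\Phi)\le CnT\log(nT)
\]
and the following property. If $\mathbf c\in[0,1]^n$ satisfies $\|\bU\diag(\mathbf c)\bV\|_2\le\theta$, and $\mathbf y=\bU\diag(\mathbf c)\bV\mathbf y+\mathbf b$, then
\[
\|\Rz(\Phi)(\mathbf c)-\mathbf y\|_2\le C\sqrt n\,T\theta^T .
\]
Here $C$ depends only on $C_0$ and $\theta$.
\end{lemma}

\begin{proof}
Let $h_t$ be the power of two in $(\theta^t/2,\theta^t]$, so that $h_{t+1}\in\{h_t,h_t/2\}$. The network computes
\[
\mathbf y_0=0,\qquad \mathbf z_t=\bV\mathbf y_t,\qquad \mathbf y_{t+1}=\bU\mathbf p_t+\mathbf b,
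\]
where $\mathbf p_t$ is a vector with $\|\mathbf p_t-\diag(\mathbf c)\mathbf z_t\|_\infty\le h_t$. If this bound holds up to step $t$, then
\[
\|\mathbf y_{t+1}-\mathbf y\|_2\le\theta\|\mathbf y_t-\mathbf y\|_2+C_0\sqrt n\,\theta^t,
\quad\text{hence}\quad
\|\mathbf y_{t+1}-\mathbf y\|_2\le C\sqrt n\,(t+1)\theta^{t+1}.
\]
This gives the error bound for the output $\mathbf y_T$. It also gives
\begin{equation}\label{eq:increment}
\|\mathbf z_{t+1}-\mathbf z_t\|_\infty\le(2^p-3)h_{t+1}\qquad(t<T)
\end{equation}
for some integer $p=O(\log(nT))$.

We now construct $\mathbf p_t$, one coordinate at a time. Let $\lambda$ and $z_t$ be the entries of $\mathbf c$ and $\mathbf z_t$ in that coordinate. The network stores three pairs $(q^i,r^i)$, $i=0,1,2$. Call a pair \emph{valid} at step $t$ if
\[
q^i\in h_t\Z,\qquad |q^i-z_t|\le h_t,\qquad r^i=\lambda q^i .
\]
We arrange that at least two pairs are valid at each step. The median of the $r^i$ then lies between two valid values, so it is within $h_t$ of $\lambda z_t$. We take it as the entry of $\mathbf p_t$.

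At step zero all pairs are $(0,0)$. To pass to step $t+1$, write $h=h_{t+1}$ and apply Lemma~\ref{lem:floor} to the nine numbers
\[
s_{ij}=(z_{t+1}-q^i)/h+j/3,\qquad i,j\in\{0,1,2\}.
\]
Call the outputs $(m_{ij},m'_{ij})$, and define the new pairs by
\[
q^j_{\mathrm{new}}=\med_i\,(q^i+hm_{ij}),\qquad r^j_{\mathrm{new}}=\med_i\,(r^i+hm'_{ij}).
\]
If pair $i$ is valid, then $|s_{ij}|<2^p$ by \eqref{eq:increment}, and $s_{ij}$ has the same fractional part as $z_{t+1}/h+j/3$. This fractional part is at most $3/4$ for at least two values of $j$. For such a $j$, every valid $i$ gives
\[
q^i+hm_{ij}=h\lfloor z_{t+1}/h+j/3\rfloor,\qquad r^i+hm'_{ij}=\lambda h\lfloor z_{t+1}/h+j/3\rfloor .
\]
The medians equal these common values, so the new pair $j$ is valid.

One step, including the application of $\bU$ and $\bV$ and the transport of $\mathbf c$ and of the pairs, takes $O(p+\log n)$ layers with $O(n)$ weights each.
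\end{proof}

\section{Localization and polynomial approximation}\label{sec:pol}

\subsection{Localization in frequency}

In the orthonormal basis $(e_k/|k|)_{k\in\Z^d_*}$ of $X^1$, the bilinear form of \eqref{eq:pde} has the matrix
\begin{equation}\label{eq:P}
\bP_a(k',k)=\omega(k')\cdot\omega(k)\,\hat a(k'-k).
\end{equation}
It is Hermitian with spectrum in $[M^{-1},M]$. Its inverse $\bG_a$ is the matrix of $S(a):X^{-1}\to X^1$ in the orthonormal bases $(|k|e_k)$ and $(e_k/|k|)$. The next lemma takes the place of elliptic regularity. Its proof is the conjugation argument of Combes and Thomas \cite{CT}.

\begin{lemma}\label{lem:loc}
Let $\gamma=\rho/(2M^2)$. For all $a\in\cD$ and $k\in\Z^d_*$,
\[
\sum_{k'}e^{2\gamma|k'-k|}|\bG_a(k',k)|^2\le4M^2 .
\]
\end{lemma}

\begin{proof}
Let $\mathbf E$ be the diagonal matrix with entries $\exp(\gamma\min\{|k'-k|,R\})$. By convexity, the entries of $\mathbf E\bP_a\mathbf E^{-1}-\bP_a$ on the diagonal with offset $l$ are bounded by
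\[
|\hat a(l)|(e^{\gamma|l|}-1)\le(\gamma/\rho)\,e^{\rho|l|}|\hat a(l)|.
\]
Summing over $l$ shows that this difference has norm at most $1/(2M)$. Hence $\|\mathbf E\bG_a\mathbf E^{-1}\|_2\le2M$. Apply this matrix to the $k$th unit vector and let $R\to\infty$.
\end{proof}

\subsection{Polynomial interpolation in the inverted frequency}\label{sec:interp}

Fix an integer $N\ge2$ and let $\Lambda=\{l\in\Z^d:|l|\le N\}$. Given vectors $\xi_l\in\R^d$, $l\in\Lambda$, with $|\xi_0|=1$, consider the system
\begin{equation}\label{eq:local}
\sum_{l'\in\Lambda}\xi_l\cdot\xi_{l'}\,\hat a(l-l')\,w_{l'}=\delta_{l0},\qquad l\in\Lambda .
\end{equation}
If $\xi_l=0$, we omit the index $l$ and set $w_l=0$. The quadratic form of this system is $\int_Qa\,|\sum_lw_l\xi_le_l|^2$. Therefore, after dividing the $l$th equation by $|\xi_l|$ and passing to the unknowns $|\xi_l|w_l$, the matrix has spectrum in $[M^{-1},M]$. We use two choices of the $\xi_l$.

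First, for $k\in\Z^d_*$, take $\xi_l=(k+l)/|k|$ and denote the solution by $w^k(a)$. Then $\sum_lw^k_l(a)e_{k+l}$ is the Galerkin approximation of $S(a)(|k|^2e_k)$ on the nonzero frequencies in $k+\Lambda$.

Second, for $\eta=t\omega\in\R^d$ with $|\omega|=1$ and $0\le t\le1/(2N)$, take $\xi_l=\omega+tl$ and denote the solution by $w(a;\eta)$. The matrix of \eqref{eq:local} is then
\begin{equation}\label{eq:A}
\bA(\eta)_{ll'}=\bigl(1+\eta\cdot(l+l')+(\eta\cdot\eta)\,l\cdot l'\bigr)\hat a(l-l').
\end{equation}
Since $1/2\le|\xi_l|\le3/2$, its spectrum lies in $[1/(4M),9M/4]$. The two choices are related by
\begin{equation}\label{eq:kelvin}
w^k(a)=w(a;k/|k|^2)\qquad(|k|\ge2N).
\end{equation}

Let $\eta_j$ be Fekete points for the polynomials of degree at most $2N$ on the ball $|\eta|\le1/(2N)$, that is, points which maximize the modulus of the Vandermonde determinant. By Cramer's rule, their Lagrange polynomials satisfy $|\ell_j|\le1$ on the ball. We form an index set $\cJ$, of cardinality $O(N^d)$, with one index for each $\eta_j$ and one for each lattice point $k_j$ with $0<|k_j|<2N$. For the two kinds of indices we set, respectively,
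\begin{align*}
\psi_j(k)&=\ell_j(k/|k|^2)\,\mathbf 1_{|k|\ge2N},& w_{l,j}(a)&=w_l(a;\eta_j),\\
\psi_j(k)&=\mathbf 1_{k=k_j},& w_{l,j}(a)&=w^{k_j}_l(a).
\end{align*}
In all these systems the nonzero $\xi_l$ have length at least $1/(2N)$, so $|w_{l,j}(a)|\le2MN$. Define
\[
T_{l,j}f=e_l\,\psi_j(D)(-\Delta)^{-1}f,\qquad l\in\Lambda,\ j\in\cJ .
\]
These $O(N^{2d})$ operators do not depend on $a$. For every bounded symbol $\psi$ and $l\in\Lambda$,
\begin{equation}\label{eq:Tnorm}
\|e_l\,\psi(D)(-\Delta)^{-1}\|_{X^{-1}\to H^1}\le CN\sup|\psi| .
\end{equation}

\begin{proposition}\label{prop:sep}
For all $a\in\cD$ and $N\ge2$,
\[
\Bigl\|S(a)-\sum_{l\in\Lambda}\sum_{j\in\cJ}w_{l,j}(a)\,T_{l,j}\Bigr\|_{X^{-1}\to H^1}\le Ce^{-cN}.
\]
\end{proposition}

\begin{proof}
Let
\[
S_N(a)f=\sum_{l\in\Lambda}\sum_{k\ne0}w^k_l(a)\,|k|^{-2}\hat f(k)\,e_{k+l}.
\]
By C\'ea's lemma and Lemma~\ref{lem:loc}, each column of the matrix of $S(a)-S_N(a)$ has norm at most $2M^3e^{-\gamma N}$. This bounds the entries on the diagonals with offset $|l|\le N$. On the other diagonals the entries are those of $\bG_a$, and they are at most $2Me^{-\gamma|l|}$. Summing over the diagonals gives
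\begin{equation}\label{eq:SN}
\|S(a)-S_N(a)\|_{X^{-1}\to H^1}\le CN^de^{-\gamma N}.
\end{equation}

The spectral bounds for \eqref{eq:A} give $\|\Id-\bA(\eta)/(3M)\|_2\le1-1/(12M^2)$. Hence
\[
\frac1{3M}\sum_{i=0}^N\Bigl(\Id-\frac{\bA(\eta)}{3M}\Bigr)^i
\]
is within $Ce^{-cN}$ of $\bA(\eta)^{-1}$ on the ball. It is a polynomial of degree at most $2N$ in $\eta$. Interpolation at the Fekete points reproduces it and has Lebesgue constant $O(N^d)$. With \eqref{eq:kelvin} we obtain
\[
\Bigl|w^k_l(a)-\sum_{j\in\cJ}w_{l,j}(a)\psi_j(k)\Bigr|\le Ce^{-cN}
\]
for $|k|\ge2N$. For $0<|k|<2N$ the left side is zero. The claim follows from \eqref{eq:Tnorm} and \eqref{eq:SN}.
\end{proof}

\section{NN approximation}\label{sec:NN}

The branch network will compute the numbers $w_{l,j}(a)$, and the trunk network will compute kernels for the operators $T_{l,j}$. Complex numbers are represented by their real and imaginary parts.

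\subsection{Branch network}

Let $q$ be the power of two with $4N<q\le8N$. As sampling points we take the $\nq=q^d$ points of $(2\pi/q)\{0,\dots,q-1\}^d$.

\begin{proposition}\label{prop:branch}
There is an NN of depth $O(N\log N)$ and size $O(N^{2d+1}\log N)$ that, for every $a\in\cD$, maps $\cE a$ to numbers $\tilde w_{l,j}(a)$ with
\[
|\tilde w_{l,j}(a)-w_{l,j}(a)|\le Ce^{-cN}\qquad(l\in\Lambda,\ j\in\cJ).
\]
\end{proposition}

\begin{proof}
Fix $j$, and consider the corresponding system \eqref{eq:local} in the unknowns $y_l=|\xi_l|w_l$. It reads $\bB\mathbf y=\mathbf e_0$, where $\bB_{ll'}=\omega(\xi_l)\cdot\omega(\xi_{l'})\hat a(l-l')$ and $\mathbf e_0=(\delta_{l0})_l$. The map
\[
\bV\mathbf y=q^{-d/2}\Bigl(\sum_ly_l\,\omega(\xi_l)\,e_l(x_i)\Bigr)_{i=1}^{\nq}\in\C^{d\nq}
\]
is an isometry. By the fast Fourier transform, $\bV$ and $\bV^*$ have the factorization required in Lemma~\ref{lem:solve}.

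Let $\tilde\bB=\bV^*\diag(a(x_i))\bV$, where each sample is repeated for all components at its point. The spectrum of $\tilde\bB$ lies in $[M^{-1},M]$. Its entries are those of $\bB$, with $\hat a(l-l')$ replaced by $\sum_{n\in\Z^d}\hat a(l-l'+qn)$. Since $q>4N$, we have $\|\tilde\bB-\bB\|_2\le Me^{-2\rho N}$. Thus $\tilde{\mathbf y}=\tilde\bB^{-1}\mathbf e_0$ is within $Ce^{-2\rho N}$ of $\mathbf y$. It solves
\[
\tilde{\mathbf y}=\bV^*\diag\bigl(1-a(x_i)/M\bigr)\bV\tilde{\mathbf y}+\mathbf e_0/M,
\]
and the diagonal entries lie in $[0,\theta]$ with $\theta=1-M^{-2}$.

Lemma~\ref{lem:solve} with $n=2d\nq$ and $T=N$ computes $\tilde{\mathbf y}$ within $Ce^{-cN}$, with depth $O(N\log N)$ and size $O(N^{d+1}\log N)$. Division by the constants $|\xi_l|$ enlarges the error by at most $2N$. Finally, we run these networks in parallel for the $O(N^d)$ indices $j$.
\end{proof}

\subsection{Trunk network}

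We first smooth the kernels on an exponentially small scale. Let $\tau=e^{-2N}$. Since $1-e^{-s}\le\sqrt s$,
\begin{equation}\label{eq:heat}
\|f-e^{\tau\Delta}f\|_{X^{-1}}\le e^{-N}\|f\|_{L^2}\qquad(f\in X^0).
\end{equation}
The operator $T_{l,j}e^{\tau\Delta}$ has the kernel $e_l(x)K_j(x-y)$, where
\[
K_j(z)=\sum_{k\ne0}\psi_j(k)\,|k|^{-2}e^{-\tau|k|^2}e^{ik\cdot z}.
\]
The functions $K_j$ are entire. Set
\[
r(x)=\dist(x,2\pi\Z^d)+\sqrt\tau,\qquad \cZ=\{x+iy\in\C^d:|y|\le r(x)/4\}.
\]
The following bound is proved in Appendix~\ref{app:kernel}.

\begin{lemma}\label{lem:kernel}
For all $j\in\cJ$ and $l\in\Lambda$, the functions $K_j$ and $e_l$ are bounded by $C^N$ on $\cZ$.
\end{lemma}

We can therefore use piecewise polynomials on a geometrically graded cover, as in the emulation of point singularities in \cite{MOPS}.

\begin{proposition}\label{prop:trunk}
There is an NN of depth $O(N\log N)$ and size $O(N^{2d+1}\log N)$ whose outputs approximate all the functions $e_l(x)K_j(x-y)$ within $e^{-N}$ in $W^{1,\infty}(Q\times Q)$.
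\end{proposition}

\begin{proof}
Cover $B=[-2\pi,2\pi]^d$ by cubes $\{|z-z_i|_\infty\le r_i\}$ with $r_i=r(z_i)/(20\sqrt d)$. There are $O(N)$ dyadic ranges of $r$ and each needs $O(1)$ cubes, so $O(N)$ cubes suffice. Since $r$ is $1$-Lipschitz, the polydisc with center $z_i$ and radius $4r_i$ lies in $\cZ$. Put
\begin{gather*}
\chi_i(z)=\min\{1,\relu(2-|z-z_i|_\infty/r_i)\},\\
\varphi_i=\min\{1,\chi_1+\dots+\chi_i\}-\min\{1,\chi_1+\dots+\chi_{i-1}\}.
\end{gather*}
Then $0\le\varphi_i\le\chi_i$, and $\sum_i\varphi_i=1$ on $B$. Let $\zeta_i(z)$ be the vector $(z-z_i)/(2r_i)$ with each component clipped to $[-1,1]$. The functions $\varphi_i$ and $\zeta_i$ have Lipschitz constants at most $C^N$. They are realized exactly with depth $O(1)$ and total size $O(N^2)$.

Let $g$ be one of the $K_j$ or $e_l$. Expand it in powers of $\zeta_i$ around each $z_i$, and truncate at degree $p$ in each variable. Cauchy's estimates and Lemma~\ref{lem:kernel} give coefficients $|g_{i,\nu}|\le C^N2^{-|\nu|}$ with
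\[
\Bigl\|g-\sum_i\sum_{|\nu|_\infty\le p}g_{i,\nu}\,\varphi_i\zeta_i^\nu\Bigr\|_{W^{1,\infty}(B)}\le C^N(2/3)^p .
\]
For any prescribed constant $b$, a degree $p=O(N)$ makes this error at most $e^{-bN}$.

The $O(N^d)$ monomials $(\varphi,\zeta)\mapsto\varphi\zeta^\nu$ on $[-1,1]^{d+1}$ are obtained in $O(\log N)$ rounds of $O(N^d)$ pairwise products. All factors have $W^{1,\infty}$ norm $O(N)$, so errors in this norm are amplified by at most $(CN)^{O(\log N)}\le C^N$. Composition with $(\varphi_i,\zeta_i)$ and multiplication by $g_{i,\nu}$ cost another factor $C^N$. Hence the networks of Section~\ref{sec:mult}, with depth and size $O(N)$, are accurate enough. All the functions $\varphi_i\zeta_i^\nu$ together take depth $O(N\log N)$ and size $O(N^{d+2}\log N)$.

One affine layer with $O(N^d\cdot N^{d+1})$ weights now produces all the functions $g$ within $2e^{-bN}$ in $W^{1,\infty}(B)$. We evaluate the $K_j$ at $x-y$ and the $e_l$ at $x$, and form their $O(N^{2d})$ products, each with $O(N)$ weights. The factors have $W^{1,\infty}$ norm at most $C^N$, so a large enough $b$ gives the stated accuracy.
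\end{proof}

\subsection{Operator network expression rates}

\begin{theorem}\label{th:main}
Let $d\ge1$ and let $\cD$ be as in Section~\ref{sec:problem}. There is a constant $C$ such that, for every $\eps\in(0,1)$, one can find
\begin{enumerate}[label=(\alph*)]
\item integers $\nb,\nq$ and sampling points $x_1,\dots,x_{\nq}\in\overline Q$,
\item ReLU networks $\br$ and $\trk$, with $\Rz(\br):\R^{\nq}\to\R^{\nb}$ and $\Rz(\trk):Q\times Q\to\R^{\nb}$,
\item bounded linear operators $T_1,\dots,T_{\nb}:X^{-1}\to H^1(\Omega)$,
\end{enumerate}
all independent of $a$ and $f$, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item $\nq\le CL^d$ and $\nb\le CL^{2d}$.
\item For all $a\in\cD$ and all $f\in L^2(\Omega)$ with mean zero, the ONet \eqref{eq:kernel} satisfies
\[
\|S(a)f-u^{a,f}_{\mathrm{NN}}\|_{H^1(Q)}\le\eps\|f\|_{L^2}.
\]
\item For all $a\in\cD$ and all $f\in X^{-1}$,
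\[
\Bigl\|S(a)f-\sum_{i=1}^{\nb}\bigl[\Rz(\br)(\cE a)\bigr]_i\,T_if\Bigr\|_{H^1(Q)}\le\eps\|f\|_{X^{-1}} .
\]
\item Both networks have depth at most $CL\log L$ and size at most $CL^{2d+1}\log L$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Error estimate.} Propositions~\ref{prop:sep} and~\ref{prop:branch}, together with \eqref{eq:Tnorm}, give
\begin{equation}\label{eq:err1}
\Bigl\|S(a)-\sum_{l,j}\tilde w_{l,j}(a)T_{l,j}\Bigr\|_{X^{-1}\to H^1}\le Ce^{-cN},\qquad \sum_{l,j}|\tilde w_{l,j}(a)|\le CN^{2d+1}.
\end{equation}
By \eqref{eq:heat} and \eqref{eq:Tnorm}, it follows that
\begin{equation}\label{eq:err2}
\Bigl\|S(a)-\sum_{l,j}\tilde w_{l,j}(a)T_{l,j}e^{\tau\Delta}\Bigr\|_{X^0\to H^1}\le Ce^{-cN}.
\end{equation}
The norm of an integral operator from $L^2(Q)$ to $H^1(Q)$ is at most $C$ times the $W^{1,\infty}$ norm of its kernel. So replacing the kernels in \eqref{eq:err2} by the outputs of Proposition~\ref{prop:trunk} adds at most $CN^{2d+1}e^{-N}$ to the error. We choose $N$ of order $L$ so that all these errors are at most $\eps$.

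For real $f$, taking real parts does not increase the errors. We let the branch output $\operatorname{Re}\tilde w_{l,j}$ and $-\operatorname{Im}\tilde w_{l,j}$. The trunk outputs the real and imaginary parts of the kernels, and the $T_if$ are the real and imaginary parts of $T_{l,j}f$. This proves (ii) and (iii).

\textbf{Depth and size bounds.} We have $\nq\le(8N)^d$ and $\nb=2|\Lambda||\cJ|=O(N^{2d})$, which is (i). Item (iv) follows from Propositions~\ref{prop:branch} and~\ref{prop:trunk}.
\end{proof}

\begin{remark}
Let $f$ be fixed and analytic. For the indices $j$ that belong to Fekete points, $T_{l,j}f$ is exponentially small in $N$. The other $T_{l,j}f$ are multiples of $e_k$ with $|k|\le3N$. The expansion then collapses to $O(L^d)$ terms, the number found in \cite{MS}.
\end{remark}

\subsection{Fixed source term}

We return to the architecture \eqref{eq:standard} with a trunk on $Q$. The size of such a trunk has to depend on $f$, because $S(a)f$ can be any element of $X^1$. The following condition keeps it polylogarithmic.

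We say that $f\in X^0$ has \emph{computable moments} if, for every $m\in\N$, there is a Boolean circuit of size $m^{O(1)}$ that computes $\int_Bf(2\pi y)y^\nu dy$ within $2^{-m}$, given a box $B\subset[0,1]^d$ with corners in $2^{-m}\Z^d$ and a multi-index $|\nu|\le m$.

This holds if $\overline Q$ is divided into finitely many simplices and, inside each, $f$ agrees with a function that is analytic near the closed simplex. Jumps are allowed. Indeed, subdivide until the Taylor series converge geometrically, truncate them at degree $O(m)$, and round the coefficients and vertices to $O(m)$ bits. In fixed dimension, a rational polynomial is integrated over a rational polytope in polynomial time, by triangulation.

\begin{corollary}\label{cor:fixed}
Let $\|f\|_{X^{-1}}\le1$, and take the sampling points and the branch network of Theorem~\ref{th:main}. There is a ReLU trunk network on $Q$ such that the ONet \eqref{eq:standard} approximates $S(a)f$ within $2\eps$ in $H^1(Q)$ for all $a\in\cD$. If $\|f\|_{L^2}\le1$ and $f$ has computable moments, the trunk can be chosen of size at most $CL^\kappa$, where $C$ and $\kappa$ may depend on $f$.
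\end{corollary}

\begin{proof}
The branch outputs are bounded on $\cD$, and ReLU networks are dense in $H^1(Q)$. So the first claim follows from Theorem~\ref{th:main}(iii).

For the second claim we use \eqref{eq:err2}. It suffices to approximate each $v=K_j*f$ within $e^{-bN}$ in $W^{1,\infty}$, for a large constant $b$, by an NN of size $N^{O(1)}$. The products with $e_l$ are then formed as in Proposition~\ref{prop:trunk}. Rescale $Q$ to the unit cube. By Lemma~\ref{lem:kernel}, $\|v\|_{C^2}\le C^N$. Let $h=2^{-b'N}$, with a large integer $b'$.

Partition the cube into $O(N)$ dyadic cubes whose sides are a small multiple of $r$. On each, replace $K_j$ by a Taylor polynomial of degree $O(N)$. At a grid point $x\in h\Z^d$, this expresses $v(x)$, up to $h^2/2$, as a combination of $N^{O(1)}$ moments of $f$ over boxes with dyadic corners. Boxes that cross the boundary of the period cell are split there. The weights are polynomials in $x$ of degree $O(N)$, with coefficients at most $e^{O(N^2)}$. Hence a Boolean circuit of size $N^{O(1)}$ computes $v(x)$ within $h^2$ from the digits of $x$. The multilinear interpolant of the computed values is within $C^Nh$ of $v$ in $W^{1,\infty}$.

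To emulate this interpolant, split the grid into the $4^d$ classes $h(4\Z^d+\mu)$, $\mu\in\{0,1,2,3\}^d$. The sum of the hat functions of one class is a product of $d$ periodic piecewise linear functions. Each factor is realized with size $O(N)$ by iterating the tent map \cite{Ya}. On the support of the hat at $h(4m+\mu)$, we have $(x_i/h-\mu_i+1)/4\in[m_i,m_i+1/2]$. So the construction in Lemma~\ref{lem:floor} returns the digits of $m$ exactly on that support. We feed them to the circuit, whose gates are realized by ReLU neurons. The contribution of the class is the product of the result with the $d$ periodic factors. All factors have $W^{1,\infty}$ norm at most $\exp(N^{O(1)})$, so multiplication networks of size $N^{O(1)}$ suffice.
\end{proof}

\subsection{Optimality}

Lower bounds require that $\cD$ is not too small. We assume that there are constants $a_0,\rho_0,r_0>0$ such that
\begin{equation}\label{eq:rich}
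\cD\ \text{contains every real function $a$ with}\ |a-a_0|_{\rho_0}\le r_0 .
\end{equation}
This holds for the full class described in Section~\ref{sec:problem} if, for example, $A\ge1$ and $a_{\min}<\min\{a_{\max},A\}$. For $f\in X^{-1}$, let $n(f,\eps)$ be the least dimension of a subspace of $H^1(Q)$ that approximates all $S(a)f$, $a\in\cD$, within $\eps$.

\begin{theorem}\label{th:lower}
Assume \eqref{eq:rich}. The following statements hold for all sufficiently small $\eps$.
\begin{enumerate}[label=(\roman*)]
\item If a linear space of operators approximates every $S(a)$, $a\in\cD$, within $\eps$ in the operator norm from $X^0$ to $H^1(Q)$, then its dimension is at least $cL^{2d}$.
\item If $\|f\|_{X^{-1}}\le1$, then $n(f,\eps)\le CL^{2d}/(\log L)^d$.
\item If $d\ge2$, there is an $f\in C^\infty(\Omega)$ with mean zero, independent of $\eps$, such that $n(f,\eps)\ge cL^{2d}/(\log L)^d$.
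\end{enumerate}
\end{theorem}

\begin{proof}
Items (i) and (iii) are proved in Appendices~\ref{app:all} and~\ref{app:one}. For (ii), we may replace $S(a)$ by $S_N(a)$ with $N$ of order $L$, by \eqref{eq:SN}. Write $f=f_0+f_1$, where $f_0$ contains the frequencies $|k|\le N^{3/2}$. The functions $S_N(a)f_0$ lie in a space of trigonometric polynomials of dimension $O(N^{3d/2})$.

For complex $\eta$ with $|\eta|\le1/N$ we have $\|\bA(\eta)-\bA(0)\|_2\le CN|\eta|$. Hence $w(a;\eta)$ is holomorphic and bounded for $|\eta|\le c/N$. On $|\eta|\le N^{-3/2}$, its Taylor polynomial of degree $p=\lceil N/\log N\rceil$ has error at most $C(CN^{-1/2})^p\le Ce^{-N/4}$. By \eqref{eq:kelvin} and \eqref{eq:Tnorm}, $S_N(a)f_1$ is within $Ce^{-cN}$ of the span of the $O(N^dp^d)$ functions
\[
e_l\,(D/|D|^2)^\alpha(-\Delta)^{-1}f_1,\qquad l\in\Lambda,\ |\alpha|\le p .
\]
Taking real and imaginary parts proves (ii).
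\end{proof}

\begin{remark}
An NN of size $m$ has at most $m$ outputs that do not vanish identically. By (i), any ONet with the property in Theorem~\ref{th:main}(ii) has branch and trunk size at least $cL^{2d}$, whatever its activation. The restriction $d\ge2$ in (iii) is necessary. For $d=1$ we have $u'=(\mathrm{const}-F)/a$ with $F'=f$, and expanding $1/a$ in a Fourier series gives $n(f,\eps)=O(L)$.
\end{remark}

\section{Generalizations}\label{sec:gen}

We consider the two further problems treated in \cite[Section 6]{MS}.

\subsection{Definition of the problems}

Both have the form
\begin{equation}\label{eq:system}
\sum_{i,j=1}^dD_i(A_{ij}D_ju)+A_0u=f\quad\text{in }\Omega,
\end{equation}
with coefficients whose entries are uniformly bounded in $|\cdot|_\rho$ for some $\rho>0$.

For \emph{anisotropic diffusion-reaction}, $u$ is scalar and $(A_{ij})$ is symmetric and uniformly positive definite. The coefficient $A_0$ is nonnegative, and uniformly positive on a fixed nonempty open set. No mean value condition is imposed, and $X^s$ is replaced by $H^s(\Omega)$.

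For \emph{linear elastostatics}, $u$ and $f$ take values in $\R^d$ and have mean zero, and $A_0=0$. The matrices $A_{ij}$ come from an elasticity tensor that is symmetric and uniformly positive definite on symmetric matrices.

In both cases the bilinear form is symmetric and uniformly coercive.

\subsection{Operator network approximation}

\begin{theorem}
Theorem~\ref{th:main} holds for both problems \eqref{eq:system}. The encoder samples all entries of the coefficients, and for elastostatics the trunk kernels are matrix valued.
\end{theorem}

\begin{proof}
Normalize the Fourier bases with $\max\{1,|k|\}$. The diagonal with offset $l$ of the analogue of \eqref{eq:P} is bounded by $\sum_{i,j}|\hat A_{ij}(l)|+|\hat A_0(l)|$. So Lemma~\ref{lem:loc} and \eqref{eq:SN} hold with the same proofs, with one right-hand side for each component of $f$.

For $|\omega|=1$ and $0\le t\le1/(2N)$, the matrix \eqref{eq:A} becomes
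\[
\bA(\omega,t)_{ll'}=\sum_{i,j}(\omega+tl)_i(\omega+tl')_j\,\hat A_{ij}(l-l')+t^2\hat A_0(l-l').
\]
Its spectrum lies in a fixed compact subset of $(0,\infty)$. For elastostatics this follows from the inequality $|\operatorname{sym}(\xi\otimes z)|^2\ge|\xi|^2|z|^2/2$ for $\xi\in\R^d$ and $z\in\C^d$. The truncated Neumann series has degree at most $2N$ in $\omega$ and in $t$. On the cylinder $S^{d-1}\times[0,1/(2N)]$, such polynomials form a space of dimension $O(N^d)$. Using Fekete points on the cylinder, and evaluating at $(\omega,t)=(k/|k|,1/|k|)$, we obtain Proposition~\ref{prop:sep}.

The even and odd parts in $\omega$ of a Lagrange polynomial are bounded by one on the cylinder. Multiplying monomials by powers of $|\omega|^2$ makes each part homogeneous in $\omega$, and thus bounded by one for $|\omega|\le1$. So the Lagrange polynomials are combinations of $\omega^\alpha(2Nt)^n$, with $|\alpha|,n\le2N$ and coefficients at most $C^N$. These are the symbols treated in Appendix~\ref{app:kernel}. Hence Proposition~\ref{prop:trunk} holds.

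Finally, the normalized quadrature matrices $\tilde\bB$ are Hermitian and within $Ce^{-cN}$ of the exact ones. For large $N$ and a large constant $M'$, we thus have $\|\Id-\tilde\bB/M'\|_2\le\theta<1$. This matrix has the form $\bU\diag(\mathbf c)\bV$ of Lemma~\ref{lem:solve}. Here $\mathbf c$ lists the samples, repeated and rescaled affinely to $[0,1]$, together with constant entries equal to one. The matrices $\bU$ and $\bV$ consist of a bounded number of discrete Fourier transforms and bounded diagonal scalings. So Proposition~\ref{prop:branch} holds, and the proof of Theorem~\ref{th:main} applies.
\end{proof}

\section{Conclusions}\label{sec:conc}

For periodic elliptic problems, analyticity of the coefficients alone gives exponential convergence of branch and trunk networks. One pair of ReLU networks of size $O(L^{2d+1}\log L)$ serves all square integrable sources. Giving up analyticity of the source doubles the exponent in the number of terms, from $d$ to $2d$. For $d\ge2$ this already happens for one smooth source, and nothing worse happens in $H^{-1}$.

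The optimal size exponent lies between $2d$ and $2d+1$, and we have not determined it. Our proofs use Fourier analysis on the torus, and we leave open the corresponding question for domains with boundary.

\appendix

\section{Bound on the kernels}\label{app:kernel}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Imaginary parts are bounded on $\cZ$. This settles $e_l$ and the kernels that consist of a single frequency $|k_j|<2N$. The other symbols $\psi_j$ are combinations, with coefficients at most $C^N$, of the symbols
\[
\psi(k)=(k/|k|)^\alpha(2N/|k|)^n\,\mathbf 1_{|k|\ge2N},\qquad |\alpha|,n\le2N .
\]
(In Section~\ref{sec:interp} only $n=|\alpha|$ occurs.) It suffices to treat one such $\psi$, which we do by an Ewald splitting.

Let $m=(|\alpha|+n+2)/2$. Restricting the integral for $\Gamma(m)$ to $[N,\infty)$ shows that
\begin{equation}\label{eq:gamma}
N^{m-1}/\Gamma(m)\le e^N .
\end{equation}
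For $k\in\Z^d$ write $\psi(k)|k|^{-2}=g_1(k)+g_2(k)$, where the left side is zero at $k=0$ and
\[
g_1(k)=\frac{(2N)^nk^\alpha}{\Gamma(m)}\int_0^{1/N}t^{m-1}e^{-t|k|^2}dt .
\]
For $|k|\ge2N$, the term $g_2$ is the same expression integrated over $[1/N,\infty)$, so $|g_2(k)|\le2^me^{-|k|^2/(2N)}$. For $|k|<2N$, we have $|g_2(k)|=|g_1(k)|\le C^N$ by \eqref{eq:gamma}. The contribution of $g_2$ to the kernel on $\cZ$ is therefore at most $C^N\sum_ke^{C|k|-|k|^2/(2N)}\le C^N$.

The contribution of $g_1$ is
\begin{equation}\label{eq:near}
\frac{(2N)^n}{\Gamma(m)}\int_0^{1/N}t^{m-1}D^\alpha H_{t+\tau}(z)\,dt,
\end{equation}
where, by Poisson summation and with $z^2=z\cdot z$,
\[
H_s(z)=\sum_ke^{-s|k|^2+ik\cdot z}=(\pi/s)^{d/2}\sum_{\nu\in\Z^d}e^{-(z-2\pi\nu)^2/(4s)} .
\]
Let $z=x+iy\in\cZ$, $\tau\le s\le1$, and $\zeta\in\C^d$ with $|\zeta|_\infty\le\sqrt{sN}$. Since $2|y|^2\le(|x-2\pi\nu|^2+\tau)/4$,
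\[
-\operatorname{Re}(z+\zeta-2\pi\nu)^2\le-\tfrac12|x-2\pi\nu|^2+2|y|^2+2|\zeta|^2\le-\tfrac14|x-2\pi\nu|^2+\tfrac\tau4+2dsN .
\]
As $s^{-d/2}\le e^{dN}$, this gives $|H_s(z+\zeta)|\le C^N$. By Cauchy's estimate,
\[
|D^\alpha H_s(z)|\le C^N\alpha!\,(sN)^{-|\alpha|/2}\le C^N(N/s)^{|\alpha|/2}.
\]
The integrand in \eqref{eq:near} is thus at most $C^NN^{|\alpha|/2}t^{n/2}$. So \eqref{eq:near} is at most $C^NN^{m-1}/\Gamma(m)$, and \eqref{eq:gamma} completes the proof.
\end{proof}

\section{Lower bound for all sources}\label{app:all}

In both lower bounds we may assume $a_0=1$, because $S(a_0a)=S(a)/a_0$. Both use the following fact. If a matrix has $m$ columns, each within $\delta$ of a subspace $\cV$, then at most $\dim\cV$ of its singular values exceed $\sqrt m\,\delta$.

The set $\cD$ has only $O(L^d)$ significant directions, so the derivative of $S$ cannot give the exponent $2d$. We use the second derivative.

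\begin{proof}[Proof of Theorem~\ref{th:lower}(i)]
Let $K=\lfloor|\log\eps|/(16\rho_0)\rfloor$. We restrict matrices to the indices $0<|k|,|k'|\le2K$, after any products or inverses have been formed, and measure them by their largest entry. The given space of operators yields a complex space $\cV$ of matrices, of no larger dimension, that approximates every $\bG_a$ within $CK^2\eps$.

Let $h$ be a real trigonometric polynomial with frequencies $|l|\le2K$ and $|h|_0\le2$, and let $t=\eps^{1/4}$. Then $|th|_{\rho_0}\le2\eps^{1/8}$, so $1\pm th\in\cD$. Since $\bG_{1+th}=(\Id+t\bP_h)^{-1}$,
\[
\bP_h^2=\frac{\bG_{1+th}+\bG_{1-th}-2\bG_1}{2t^2}+O(t^2).
\]
Thus $\bP_h^2$ is within $CK^2\sqrt\eps$ of $\cV$. By polarization over sines and cosines, the same holds for
\[
\bP_{e_l}\bP_{e_m}+\bP_{e_m}\bP_{e_l},\qquad |l|,|m|\le2K .
\]
This matrix is supported on the diagonal with offset $n=l+m$. Its entry at $(k+n,k)$ is
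\[
\omega(k+n)^\top\bigl[\Pi(k+m)+\Pi(k+l)\bigr]\omega(k),
\]
where $\Pi(\xi)=\omega(\xi)\omega(\xi)^\top$ for $\xi\ne0$ and $\Pi(0)=0$.

Let $\mathbf e$ be the first coordinate vector. Substitute $k=K\mathbf e+\kappa$, $m=-K\mathbf e-\mu$, and $l=n-m$, and call the entry $F_{n,\mu}(\kappa)$. We take $n\in\Z^d$ and $\kappa,\mu\in R\Z^d$, all of length at most $K/4$. The integer $R\ge2(d+1)$ is fixed below. Then $k+m=\kappa-\mu$, while $k$, $k+n$, and $k+l$ have length at least $K/2$. Let $\partial$ be the forward difference in $\kappa$ with step $\mathbf e$. Since $\omega$ is smooth and homogeneous of degree zero,
\[
|\partial^{d+1}F_{n,\mu}(\kappa)|\le C|\kappa-\mu|^{-d-1}\qquad(\kappa\ne\mu),
\]
with $C$ independent of $R$. For $\kappa=\mu$ we use that $\Pi(j\mathbf e)=\mathbf e\mathbf e^\top$ for $j\ge1$, whereas $\Pi(0)=0$. For large $K$ this gives
\[
|\partial^{d+1}F_{n,\mu}(\mu)|=\omega_1(k+n)\,\omega_1(k)+O(K^{-d-1})\ge1/2 .
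\]
The off-diagonal row and column sums of the matrix $(\partial^{d+1}F_{n,\mu}(\kappa))_{\kappa,\mu}$ are $O(R^{-d-1})$. For a large fixed $R$, all its singular values are therefore at least $1/4$.

Consider the linear map that sends a matrix to these differences along its diagonals, indexed by $(n,\kappa)$. It sends the matrices indexed by $(n,\mu)$ to the columns of a block diagonal matrix of order comparable to $K^{2d}$, all of whose singular values are at least $1/4$. These columns lie within $K^{O(1)}\sqrt\eps$ of the image of $\cV$. Hence $\dim\cV\ge cK^{2d}$.
\end{proof}

\section{Lower bound for a single source}\label{app:one}

A single source reveals the responses to individual plane waves only if their frequencies are far apart. We therefore work with the expansion of these responses at high frequency.

\begin{proof}[Proof of Theorem~\ref{th:lower}(iii)]
Let $\mathcal K=\{(\pm m_1^2,\dots,\pm m_d^2):m_i\in\N\}$ and
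\[
f=\sum_{k\in\mathcal K}\exp(-|k|^{1/6})\,e_k .
\]
This function is real and smooth, with mean zero. We use coefficients $a=e^{-\phi}$ with $\phi$ real and $|\phi|_{\rho_0}\le r_1$. By \eqref{eq:rich}, they lie in $\cD$ if $r_1\le1$ is small. Below, $J$ is a large integer and $n\in\Z^d$ satisfies $|n|\le J\log J$.

\medskip\noindent\emph{Step 1: the formal symbol.}
With $\eta=k/|k|^2$, the equation $-\nabla\cdot(a\nabla(e_k\sigma))=|k|^2e_k$ reads
\begin{equation}\label{eq:symbol}
\bigl[1+\eta\cdot(2D-D\phi)+|\eta|^2(D-D\phi)\cdot D\bigr]\sigma=e^\phi,
\end{equation}
where $D\phi$ acts by multiplication. It has a unique formal solution $\sigma=\sum_\alpha\sigma_\alpha(x)\eta^\alpha$. Each $\sigma_\alpha$ is a signed sum of at most $C^{|\alpha|}$ words of length $|\alpha|$ in the operators $D_i$ and $D_i\phi$, applied to $e^\phi$.

If $|\phi|_{\rho_0}\le1$ and $0<\delta\le s\le\rho_0$, each of these operators has norm at most $1/\delta$ from $|\cdot|_s$ to $|\cdot|_{s-\delta}$. Taking $\delta=\rho_0/(2|\alpha|)$ gives, also for complex $\phi$,
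\begin{equation}\label{eq:words}
|\sigma_\alpha|_{\rho_0/2}\le C(C|\alpha|)^{|\alpha|}.
\end{equation}
Moreover, $e^{-\phi}\sigma_\alpha$ is a polynomial over $\Z[i]$ in the derivatives $\partial^\mu\phi$, $\mu\ne0$. It is homogeneous of weight $|\alpha|$, where $\partial^\mu\phi$ has weight $|\mu|$. We collect Fourier coefficients in the vector
\[
\mathbf s(\phi)=\bigl(\hat\sigma_\alpha(n)\bigr)_{|n|\le J\log J,\ |\alpha|\le J}.
\]

\medskip\noindent\emph{Step 2: recovery of $\mathbf s(\phi)$ from $u=S(a)f$.}
Fix an integer $b\ge3$ and put $p=bJ$ and $K=J^6$. All statements are for $J$ large in terms of $b$. Let $k\in\mathcal K\cap[K,2K]^d$. Its distance from the rest of $\mathcal K$ is at least $J^3$. By Lemma~\ref{lem:loc}, the other frequencies of $f$ contribute $O(e^{-cJ^3})$ to $\hat u(k+n)$, while $\hat f(k)\ge e^{-CJ}$.

Truncating $\sigma$ at degree $p$ leaves in \eqref{eq:symbol} a residual made of words of length $p+1$ and $p+2$. As in \eqref{eq:words}, it is bounded by $(Cp/K)^p$. Since $S(a)$ is bounded, we conclude that
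\begin{equation}\label{eq:read}
\Bigl|\frac{|k|^2}{\hat f(k)}\,\hat u(k+n)-\sum_{|\alpha|\le p}\hat\sigma_\alpha(n)\,(k/|k|^2)^\alpha\Bigr|\le J^{-4p}.
\end{equation}

Fix a closed cube in the interior of the image of $[1,2]^d$ under $\xi\mapsto\xi/|\xi|^2$. The points $Kk/|k|^2$ that lie in this cube are $CJ^{-3}$-dense in it. As $p^2J^{-3}\to0$, Markov's inequality shows that a polynomial of degree $p$ is bounded on the cube by twice its maximum over these points. Hence, for $|\alpha|\le J$, the coefficient of $\eta^\alpha$ in a polynomial of degree $p$ is at most $K^JC^p$ times the maximum of its values at the points $k/|k|^2$. By the Hahn--Banach theorem, this coefficient is a linear combination of those values, with weights of total modulus at most $K^JC^p$.

Applying this combination to \eqref{eq:read} gives linear functionals on $H^1(Q)$, independent of $\phi$ and of norm at most $J^{7J}$, that return $\hat\sigma_\alpha(n)$ from $u$ within $J^{-bJ}$. Suppose from now on that
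\begin{equation}\label{eq:epsJ}
\eps\le J^{-(b+7)J}.
\end{equation}
Then there is a complex space $\cV$, with $\dim\cV\le n(f,\eps)$, such that
\begin{equation}\label{eq:close}
\dist(\mathbf s(\phi),\cV)\le J^{-(b-1)J}\qquad(\phi\text{ real},\ |\phi|_{\rho_0}\le r_1).
\end{equation}
Translating $\phi$ by $y$ multiplies $\hat\sigma_\alpha(n)$ by $e^{in\cdot y}$. Averaging against $e^{-in\cdot y}$ shows that \eqref{eq:close} also holds for the vector $\mathbf s_n(\phi)$ obtained by keeping only the entries with index $n$.

\medskip\noindent\emph{Step 3: the rank of the first variation.}
Integration by parts gives
\begin{equation}\label{eq:variation}
\frac d{dt}\Big|_{t=0}\hat\sigma_\alpha(n)[\phi+th]=\int_Qh\,g_{n,\alpha},\qquad g_{n,\alpha}=e^\phi e_{-n}E_{n,\alpha}.
\end{equation}
Here $E_{n,\alpha}$ is a polynomial over $\Z[i]$, of weight at most $|\alpha|$, in the $\partial^\mu\phi$ with $\mu\neq0$. Explicitly, if the variation of $\sigma_\alpha$ is $e^\phi\sum_\mu\pi_{\alpha,\mu}\partial^\mu h$, then $g_{n,\alpha}=\sum_\mu(-\partial)^\mu(e^\phi e_{-n}\pi_{\alpha,\mu})$. If we integrate by parts word by word, each term of $g_{n,\alpha}$ is built from $e^\phi$ and $e_{-n}$ by one product and at most $|\alpha|$ of the operators in Step 1. Since $|e_{-n}|_{\rho_0}\le J^{\rho_0J}$, the proof of \eqref{eq:words} gives
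\begin{equation}\label{eq:gbound}
|g_{n,\alpha}|_{\rho_0/2}\le J^{CJ}\qquad(|\alpha|\le J).
\end{equation}

We claim that for each $n$ the polynomials $E_{n,\alpha}$, $|\alpha|\le J$, span a space of dimension at least $cJ^d$. This is an algebraic statement, so we may test it on the derivatives of the nonperiodic function $\phi=i\vartheta\cdot x$. For this $\phi$ the $\pi_{\alpha,\mu}$ are constant, and $E_{n,\alpha}e_n$ is the variation of $\sigma_\alpha$ in the direction $h=e^{i(n-\vartheta)\cdot x}$. The solution of \eqref{eq:symbol} is $e^{i\vartheta\cdot x}/(1+\eta\cdot\vartheta)$. Linearizing \eqref{eq:symbol} at this solution gives
\[
\sum_\alpha E_{n,\alpha}\,\eta^\alpha=
\frac{1+\eta\cdot n+|\eta|^2(n-\vartheta)\cdot\vartheta}
{(1+\eta\cdot\vartheta)\bigl(1+\eta\cdot(2n-\vartheta)+|\eta|^2(n-\vartheta)\cdot n\bigr)} .
\]
The part of degree $m$ in $\eta$ is homogeneous of degree $m$ in $(n,\vartheta)$. So the matrix of coefficients of $\eta^\alpha\vartheta^\beta$ is block triangular with respect to the degrees, and its diagonal blocks are those for $n=0$. For $n=0$ the series is
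\[
\frac{1-|\eta|^2|\vartheta|^2}{1-(\eta\cdot\vartheta)^2}
=1+\sum_{m\ge2\text{ even}}\Bigl(1-\frac{|\eta|^2\Delta_\eta}{m(m-1)}\Bigr)(\eta\cdot\vartheta)^m .
\]
The powers $(\eta\cdot\vartheta)^m$ span the homogeneous polynomials of degree $m$, a space of dimension at least $cm^{d-1}$. On it, $|\eta|^2\Delta_\eta$ acts as $m(m+d-2)+\Delta_{S^{d-1}}$. So the kernel of the operator in parentheses is at most one eigenspace of the spherical Laplacian, of degree at most $m$. For $d\ge2$ this eigenspace has dimension $O(m^{d-2})$. The $m$th diagonal block therefore has rank at least $cm^{d-1}$ for large even $m$. Summing over $m\le J$ proves the claim.

\medskip\noindent\emph{Step 4: from rank to singular values.}
For integers $y_\mu\in\{0,\dots,J\}$ put
\[
\phi_y(x)=\sum_{1\le|\mu|\le J}y_\mu J^{-2|\mu|}\prod_{i=1}^d(\sin x_i)^{\mu_i}.
\]
Then $\phi_y(0)=0$, $|\phi_y|_{\rho_0}=O(1/J)$, and $\partial^\mu\phi_y(0)\in J^{-2|\mu|}\Z$. The linear map from $y$ to the derivatives of order $1,\dots,J$ at the origin is triangular and invertible. Let $E_{n,\alpha}(y)$ be the value of $E_{n,\alpha}$ at these derivatives. It equals $g_{n,\alpha}(0)$. It is a polynomial of degree at most $J$ in $y$, so restriction to our grid of vectors $y$ preserves linear independence. Its values lie in $J^{-2J}\Z[i]$ and, by \eqref{eq:gbound}, have modulus at most $J^{CJ}$.

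By Step 3, the matrix $(E_{n,\alpha}(y))_{\alpha,y}$ has a nonsingular square submatrix of even order $2r$, with $r$ comparable to $J^d$. Its determinant has modulus at least $J^{-4Jr}$, and its singular values satisfy $J^{CJ}\ge s_1\ge\dots\ge s_{2r}$. Hence
\[
s_r^r\ge s_{r+1}\cdots s_{2r}\ge J^{-4Jr-CJr},
\]
that is, $s_r\ge J^{-C_1J}$ with $C_1$ independent of $b$.

For each $n$, keep the $2r$ selected columns, with all rows $\alpha$, and place them in the block with index $n$. The resulting block diagonal matrix $\mathbf F$ has $J^{O(1)}$ columns. At least $c(J\log J)^dJ^d$ of its singular values are no smaller than $J^{-C_1J}$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $h=\sum_{|l|\le b_1J\log J}e_l$ and $t=J^{-b_2J}$. By \eqref{eq:gbound},
\[
\Bigl|\int_Qh\,g_{n,\alpha}-g_{n,\alpha}(0)\Bigr|\le J^{CJ-\rho_0b_1J/2},
\qquad\text{and}\qquad |h|_{\rho_0}\le J^{2\rho_0b_1J}.
\]
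By \eqref{eq:words}, $\mathbf s_n$ is holomorphic and bounded by $J^{CJ}$ on the unit ball of $|\cdot|_{\rho_0}$. Cauchy's estimate shows that
\[
\bigl(\mathbf s_n(\phi_y+th)-\mathbf s_n(\phi_y)\bigr)/t
\]
differs from the derivative \eqref{eq:variation} by at most $tJ^{CJ}|h|_{\rho_0}^2$, provided $b_2>2\rho_0b_1$. By \eqref{eq:close}, this quotient is within $2J^{(b_2-b+1)J}$ of $\cV$.

Choose first $b_1$, then $b_2$, then $b$ large enough. Every column of $\mathbf F$ is then within $J^{-(C_1+1)J}$ of $\cV$. The fact stated at the start of Appendix~\ref{app:all} gives
\[
n(f,\eps)\ge\dim\cV\ge cJ^{2d}(\log J)^d .
\]
The largest $J$ allowed by \eqref{eq:epsJ} is of order $L/\log L$, which proves the claim.
\end{proof}

\end{document}
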